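# Tight Bounds per Scaling Phase for ε-Relaxation in Random, Cyclic and FIFO Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ε-relaxation method of Bertsekas and Eckstein completes one scaling phase of a minimum cost flow problem with $N$ nodes and $A$ arcs in $O(N^3)$ operations, provided that a central list dictates the order of the nodes. We determine what happens without the list. We assume that $N\le A\le N^2$, that iterations use current information, and that each node scans its arcs in a fixed order which is part of the instance.

If nodes are chosen uniformly at random, as they are by independent Poisson clocks of equal rate, the worst case expected number of iterations in a phase is $\Theta(\min\{N^2A,\,N^3A^{1/3}\})$. On dense networks this is $\Theta(N^{11/3})$. For cyclic order and for first-in, first-out (FIFO) order the worst case is $\Theta(N^2A)$, or $\Theta(N^4)$ on dense networks, and the lower bound also holds when the nodes iterate simultaneously. Finally, on some sparse networks every node order needs $\Omega(N^3)$ iterations, of which no two can be done in parallel.

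**Key Words:** Minimum cost flow; ε-relaxation; cost scaling; push-relabel; random order; coalescing random walks.

## 1. Introduction

We are given a directed graph with $N$ nodes and $A$ arcs, and the problem

$$\text{minimize } \sum_{(i,j)} a_{ij}f_{ij}\quad\text{subject to}\quad \sum_{(j,i)}f_{ji}-\sum_{(i,j)}f_{ij}=s_i\ \ \forall i,\qquad b_{ij}\le f_{ij}\le c_{ij}\ \ \forall (i,j).$$

All data are integer, the problem is feasible, and $C=\max|a_{ij}|$.

In the ε-relaxation method of Bertsekas and Eckstein [1], a node with a surplus of flow passes it to its neighbors, raising its own price when necessary. Their paper proves two different things about the method. It terminates however the nodes are timed, and it needs $O(N^3)$ operations per scaling phase if the nodes are taken from a list that is kept in topological order. Independent processors have no such list. So how much work do they do, and is it better for them to keep in step or to run at random?

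We give the following answer for the worst case number of iterations in a phase. The model, stated in Section 2, assumes fixed arc lists and current information.

| Node order | $N\le A\le N^2$ | $A=\Theta(N^2)$ |
|---|---|---|
| The list of [1] | $\Theta(N^3)$ | $\Theta(N^3)$ |
| Random (in expectation) | $\Theta(\min\{N^2A,\ N^3A^{1/3}\})$ | $\Theta(N^{11/3})$ |
| Cyclic or FIFO | $\Theta(N^2A)$ | $\Theta(N^4)$ |

The upper bound $O(N^3)$ is from [1]. Goldberg and Tarjan [2] also obtain it with a topological order, and they prove the bound $O(N^2A)$ for every order. To our knowledge the latter was the best bound available for random, cyclic and FIFO order. The contributions of this paper are the bound $O(N^3A^{1/3})$ and all the lower bounds.

The first point of interest is that random timing saves a polynomial factor of work on dense networks. Pieces of surplus that travel along a path in step never meet, so each is paid for separately. Under random timing, pieces at distance $d$ tend to merge within about $d^2$ moves. A phase creates $O(NA)$ pieces, which suggests $O(NAd^2)$ moves by pieces that are close to another. It lasts $O(N^3)$ units of clock time, which suggests $O(N^4/d)$ moves by the others. Section 4 turns this intuition into a proof, and balancing the two terms gives the true worst case.

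The merging effect is familiar from coalescing random walks on the line [3]. Here the paths are chosen by the algorithm and change in response to the random choices. A gap between cyclic and random coordinate order is known for convex quadratic minimization [4], where it has a different cause. The randomized max-flow algorithm of Cheriyan and Hagerup [5] randomizes the arc lists rather than the node order.

The second point is the contrast with the max-flow problem. There, FIFO order takes $O(N^3)$ operations and the synchronous version takes $O(N^2)$ rounds [6]. Both bounds fail for a cost scaling phase. The closest earlier lower bounds are the max-flow examples of Cheriyan and Maheshwari [7]. From them we take the idea of splitting a surplus on arcs of unit capacity, sending the pieces down a long path, and restoring the arcs for reuse. Our networks also contain long residual cycles of negative cost, which allow $\Theta(N^2)$ such splittings to take place one after another.

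FIFO order is used in cost scaling codes, together with heuristics that we do not analyze [8], [9]. Much faster algorithms of other kinds are known for the minimum cost flow problem [10], [11]. Our subject is the complexity of the local method itself.

## 2. The Algorithm and the Node Orders

Let $f$ satisfy the capacity constraints, and let $p$ be a vector of node prices. An arc $(i,j)$ gives a *residual arc* $i\to j$ of reduced cost $a_{ij}+p_j-p_i$ if $f_{ij}<c_{ij}$. It gives a residual arc $j\to i$ of the opposite reduced cost if $f_{ij}>b_{ij}$. The pair $(f,p)$ satisfies ε-complementary slackness if all residual arcs have reduced cost at least $-\varepsilon$. As in the scaled algorithm of [1], prices are integer and $\varepsilon=1$.

A residual arc is *admissible* if its reduced cost is $-1$. The *surplus* of node $i$ is its inflow minus its outflow minus $s_i$. A node with positive surplus is *active*. Each node has a fixed list of its incident arcs.

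**Iteration at an active node $i$.** Repeat the following until the surplus of $i$ is zero.

- If an admissible arc leaves $i$, take the first one in the list and *push* along it as much of the surplus as it can carry. The push is *saturating* if it exhausts the residual arc.
- Otherwise $i$ is *stuck*. Raise $p_i$ until some arc leaving $i$ is admissible.

This is the up iteration of [1], with the usual rule for choosing among arcs. Only the last push of an iteration can be nonsaturating.

**Scaling.** The scaled algorithm starts with $p=0$. It has one *phase* for each $j=\lfloor\log_2((N+1)C)\rfloor,\dots,1,0$, with costs $(N+1)a_{uv}/2^j$ rounded toward zero. Prices are doubled between phases. A phase begins by saturating every residual arc of negative reduced cost. It then performs iterations until no node is active.

We use the following facts about a phase from [1, Sections 3–5]. Their proofs do not depend on the node order.

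**(F1)** Each price rises $O(N)$ times, and there are $O(NA)$ saturating pushes. If each node remembers its place in its list, the total work is $O(NA)$ plus $O(1)$ per iteration.

**(F2)** An arc becomes admissible only through a price rise at its tail. It ceases to be admissible only through a saturating push or a price rise at its head. No admissible arc enters a node whose price has just risen, and the admissible arcs always form an acyclic graph.

**(F3)** A node with negative surplus has not yet been iterated in the phase.

We consider three kinds of node order.

*Random order.* Each iteration is performed at a uniformly random active node. Equivalently, we make independent uniform *draws* from all $N$ nodes and ignore inactive ones. Equivalently again, each node has an independent Poisson clock of rate 1, and iterates when its clock rings if it is active.

*Cyclic order.* In each round the nodes are visited in the order of their numbers. A node is iterated if it is active when visited.

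*Orders by rounds.* In each round, the nodes that are active at its start, and no others, are iterated once each in an arbitrary order. FIFO order is a special case.

In the *synchronous version*, all nodes that are active at the start of a round iterate at once, using the data available at that time. In general this requires a rule for conflicts between adjacent nodes, but no conflict will arise in our examples.

## 3. Complexity Analysis

Worst cases are taken over instances with at most $N$ nodes and at most $A$ arcs, where $N\le A\le N^2$. An instance includes its node numbering and its arc lists.

Every order takes $O(N^2A)$ iterations per phase [2]. To recall why, add up over the active nodes the number of nodes that each can reach by admissible paths. By (F2), a price rise or a saturating push increases this sum by at most $N$, and a nonsaturating push decreases it. The bound then follows from (F1).

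**Proposition 1:** In random order, the expected number of iterations in a phase is $O(N^3A^{1/3})$. Consequently the scaled algorithm takes $O(\min\{N^2A,\,N^3A^{1/3}\}\log(NC))$ expected operations, if a random choice counts as one operation.

**Proposition 2:** There is a constant $\gamma>0$ with the following property. Let $N$ be sufficiently large and let $N\le A\le N^2$. For each of (a), (b), (c) there is an instance with at most $N$ nodes, at most $A$ arcs, and data bounded by a polynomial in $N$, on which the scaled algorithm, started from zero flows and prices, has a phase as described.

(a) In every node order there are at least $\gamma N^3$ consecutive iterations, before each of which exactly one node is active.

(b) There are at least $\gamma N^2A$ iterations in cyclic order, in every order by rounds, and in the synchronous version.

(c) In random order the expected number of iterations is at least $\gamma\min\{N^2A,\,N^3A^{1/3}\}$.

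These propositions and the two earlier upper bounds give the table of Section 1. Part (a) shows that, with fixed arc lists, no node order improves on the worst case of the list of [1] at any density. It also shows that $N$ processors may need as many rounds, up to a constant factor, as one processor with that list needs operations.

The lower bounds concern a single phase, so for the whole scaled algorithm a factor $\log(NC)$ remains between the upper and lower bounds. We make no claim about executions with out-of-date information, which [1, Section 6] also allows.

## 4. Proof of Proposition 1

We use the description by draws. Let $\tau$ be the number of draws in the phase and $I$ the number of iterations.

**Lemma 1:** $E[\tau]=O(N^4)$.

**Proof:** At any moment, fix a topological order of the admissible graph. Until a price rises, flow moves only forward in this order. The earliest active node is drawn after $N$ draws on average. Then a price rises, or the phase ends, or the position of the earliest active node advances. So the expected number of draws until the next price rise or the end of the phase is at most $N^2$. By (F1) there are $O(N^2)$ price rises. **Q.E.D.**

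The *pointer* of a node is the arc of its most recent push in the phase. A node is *live* if it has a pointer and the pointer is admissible. By (F2), a node can become live only through its own iteration, and the next push of a live node is along its pointer.

An iteration is *plain* if it is performed at a live node and consists of a single nonsaturating push. Any other iteration contains a saturating push or begins at a node that is not live. In the latter case it is the node's first iteration, or the node's previous push was saturating, or the price at the head of its pointer has since risen. A price rise at $j$ affects at most $\deg(j)$ pointers. By (F1), therefore,

$$\text{the iterations that are not plain contain } O(NA) \text{ pushes in all.}\tag{1}$$

Call a node a *stop* if it is active or not live. From a live node $v$, follow pointers to the first stop after $v$, which exists by acyclicity. Denote this stop by $\sigma(v)$, and the number of pointers followed by $\delta_v\ge1$. If $v$ is not live, put $\delta_v=0$.

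The next lemma shows that these distances grow slowly, even when the routes change. The reason is that a pointer is redirected only at a stop.

**Lemma 2:** An iteration at $u$ has the following effects.

(a) For $v\ne u$, the distance $\delta_v$ increases by at most 1. It increases only if $v$ is live and $\sigma(v)=u$.

(b) Afterwards $\delta_u\le1$.

(c) If the iteration is plain and makes a node $w$ active, the new $\delta_w$ is at most the old $\delta_u$ minus 1.

**Proof:** Every stop other than $u$ remains a stop. The node that receives the last push of $u$ is a stop afterwards. Indeed, either it is active, or it had negative surplus and so has no pointer by (F3). This proves (b).

For (a), we may assume that $v$ is live before and after the iteration. The nodes strictly between $v$ and $\sigma(v)$ were inactive, so they keep their pointers. If one of them becomes a stop, $\delta_v$ decreases. Hence $\delta_v$ can increase only if $\sigma(v)=u$ and $u$ ceases to be a stop. In that case the pointer of $u$ leads to a stop, so the increase is at most 1.

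In (c), $w$ is the head of the pointer of $u$ and was inactive. If $w$ is not live, then $\delta_w=0$. Otherwise, before the iteration $\delta_w=\delta_u-1$ and $\sigma(w)=\sigma(u)\ne u$, and (a) applies. **Q.E.D.**

Fix an integer $d\ge1$. For integers $x\ge0$ let

$$\varphi(x)=d^2-(\max\{d-x,0\})^2,\qquad \psi(x)=\varphi(x+1)-\varphi(x).$$

Then $0=\varphi(0)\le\varphi(x)\le d^2$. Also $\psi(x)=2(d-x)-1$ for $x<d$, and $\psi(x)=0$ for $x\ge d$. Define

$$\Phi=\sum_{v\text{ active}}\varphi(\delta_v)+\frac1d\sum_{\text{all }v}\delta_v .$$

This quantity is nonnegative, and it is zero at the start of the phase.

Fix a state of the algorithm and an active node $u$. Let $\Delta(u)$ be the change in $\Phi$ that an iteration at $u$ would cause. Let $k(u)$ be 0 if that iteration would be plain, and its number of pushes otherwise. Let $V(u)$ be the set of live nodes $v$ with $\sigma(v)=u$. We claim that

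$$\Delta(u)\le\sum_{\substack{v\in V(u)\\ v\text{ active}}}\psi(\delta_v)+\frac{|V(u)|}{d}+d^2k(u)+
\begin{cases}-\psi(\delta_u-1)-\dfrac{\delta_u-1}{d}&\text{if $u$ is live,}\\[2mm] \dfrac1d&\text{otherwise.}\end{cases}\tag{2}$$

The first two terms bound the effect of the increases in Lemma 2(a). The fractions in the last term come from Lemma 2(b). It remains to account for the change in the set of active nodes. In a plain iteration, Lemma 2(c) shows that the term $\varphi(\delta_u)$ is replaced by at most $\varphi(\delta_u-1)$. In any other iteration that term disappears, and at most $k(u)$ new terms appear, each at most $d^2$. Since $\varphi(\delta_u)\ge\psi(\delta_u-1)$ for live $u$, this proves (2).

Now sum (2) over the active nodes. The sets $V(u)$ are disjoint, so the second terms add up to at most $N/d$. From the first and last terms, a live active node $v$ contributes at most

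$$\psi(\delta_v)-\psi(\delta_v-1)-\frac{\delta_v-1}{d}\le-1 .$$

Indeed, if $\delta_v\le d$ the difference of the first two terms is at most $-1$, and if $\delta_v>d$ that difference is zero and the fraction is at least 1. An active node $v$ that is not live has $k(v)\ge1$, and contributes $1/d\le 2k(v)-1$. Therefore

$$\sum_{u\text{ active}}\Big[\Delta(u)+1-(d^2+2)k(u)\Big]\le\frac Nd .\tag{3}$$

Assign to each draw the value of the bracket if the drawn node is active, and zero otherwise. By (3), this value has conditional expectation at most $1/d$. The values are bounded and $E[\tau]<\infty$, so we may sum over the $\tau$ draws and take expectations. The terms $\Delta$ add up to the final value of $\Phi$, which is nonnegative. Using (1) and Lemma 1, we obtain

$$E[I]\le \frac{E[\tau]}{d}+(d^2+2)\,O(NA)=O\!\left(\frac{N^4}{d}+NAd^2\right).$$

The choice $d=\lceil N/A^{1/3}\rceil$ gives $E[I]=O(N^3A^{1/3})$. The bound on operations follows from (F1) and the general bound $O(N^2A)$, if the active nodes are kept in an array. **Q.E.D.**

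## 5. A Family of Networks

One construction serves for all parts of Proposition 2. A large surplus circulates through a long path, called the delay line. On $n^2$ of its laps it releases $h$ packets, spaced $d^2$ apart. Each packet is later split into $\ell$ single units, spaced $d$ apart on another path.

The parameters are integers $n$, $d\ge2$, $h\ge0$ and $\ell\ge1$ with

$$h\le d,\qquad hd^2\le n,\qquad \ell d\le n.\tag{4}$$

Put

$$L=20n,\quad D=25n+4,\quad K=D+n,\quad \mu=nh\ell,\quad m=3n\mu+1,\quad B=nDm,\quad M=B+m .$$

**Nodes.** There are $D$ *core nodes*:

$$U_1,\dots,U_L,\ G,\ F_1,\dots,F_n,\ S_1,\dots,S_n,\ J,\ X_1,\dots,X_n,\ T,\ Q_1,\dots,Q_{2n},\ W.$$

The *rank* $r(v)$ of a core node is its position in this sequence. The other nodes are $Z=E_0$, which has rank 0, the nodes $E_1,\dots,E_K$, and the *sinks* $Y_e$ for $D\le e<D+n$.

**Arcs.** All supplies $s_i$ and all lower bounds are zero. Capacities that are not specified equal $2M$, which will never be reached. Arcs of capacity zero are omitted.

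1. The *negative arcs* have cost $-1$. They are $(E_i,E_{i-1})$ of capacity $M$ for $1\le i\le K$, the arc $(W,E_K)$ of capacity $B$, and the arcs $(Y_e,E_K)$ of capacity $3\mu$.

2. A *level arc* $(u,v)$ has cost $2(r(v)-r(u))-1$, which is positive. The level arcs are:
   - $(Z,v)$ for every core node $v$;
   - $(v,W)$ for every core node $v\ne W$, where $(U_1,W)$ has capacity $B$;
   - the arcs of the three paths $U_1\cdots U_L$ (the *delay line*), $F_1\cdots F_nS_1\cdots S_n$, and $Q_1\cdots Q_{2n}$;
   - $(U_L,v)$ for every core node $v$ of higher rank other than $J$ and $W$;
   - $(F_n,J)$, and $(X_k,T)$ for all $k$;
   - the *packet arcs* $(F_{id^2},X_k)$ of capacity $\ell$, for $1\le i\le h$ and all $k$;
   - the *unit arcs* $(S_k,Q_{i+jd})$ of capacity 1, for $1\le i\le h$, $0\le j<\ell$ and all $k$.

3. The *gate arc* $(G,F_1)$ has cost 3.

4. The *sink arcs* $(v,Y_e)$, for $v\in\{T,S_n,Q_{2n}\}$ and every sink, have cost $2(e-r(v))-1>0$ and capacity $\mu$.

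There are $52n+9$ nodes and $O(n\max\{1,h\ell\})$ arcs. By (4), no two arcs join the same pair of nodes.

**Arc lists.** We name each arc by its other end. Entries for which there is no arc are skipped. Arcs that are not mentioned come last, in any order.

| Node | List |
|---|---|
| $E_i$, $i\ge1$ | $E_{i-1}$, $E_{i+1}$ |
| $Z$ | $E_1$, then the core nodes by decreasing rank |
| $W$ | $U_1$, $Z$ |
| $U_1$ | $W$, $Z$, $U_2$ |
| $U_L$ | $Z$, $W$, $G$, $T$, $X_1,\dots,X_n$, $Q_{2n},\dots,Q_1$, $S_n,\dots,S_1$, $F_n,\dots,F_1$ |
| $G$ | $Z$, $F_1$ |
| $F_i$ | $Z$, $W$, its packet arcs, $J$, its successor on the path |
| $S_k$ | $Z$, $W$, its unit arcs by increasing $i$, its successor |
| $X_k$ | $Z$, its packet arcs, $W$, $T$ |
| $Q_j$ | $Z$, its unit arcs, $W$, its successor |
| other core nodes | $Z$, $W$ |

**The phase to be studied.** The zero flow is feasible. Add isolated nodes until the number of nodes is one less than a power of 2. Then one phase of the scaled algorithm has exactly the costs above. In every earlier phase the negative costs are rounded to zero, so flows and prices remain zero.

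Our phase therefore begins with $p=0$, with the negative arcs saturated, and with all other arcs empty. The surplus is $M$ at $Z$, $-B$ at $W$, $-3\mu$ at each sink, and $-1$ at $E_K$.

We call the surplus that starts at $Z$ the *main surplus*. Whatever it leaves behind by pushes on packet arcs and unit arcs is *side surplus*. *Epoch $e$* is the period in which $p_Z=2e$. Epochs $D,\dots,D+n-1$ are the *working epochs*. A *lap* begins when the main surplus moves from $W$ to $U_1$, and ends when it returns to $W$.

An execution is *orderly* if $U_L$ is the only active node whenever it is iterated in a working epoch.

**Lemma 3:** In any node order, as long as the execution is orderly, it passes through all $n$ working epochs, and each of them has the following properties.

(a) There are at most $D$ laps. For each $i\le L$ there is a separate lap in which $U_1,\dots,U_i$ are iterated.

(b) Side surplus lies only on the $5n+1$ nodes $F_i,S_k,X_k,T,Q_j$. It moves only to nodes of higher rank or into sinks, and it causes no price rise. A lap that creates side surplus is followed by a lap through the whole delay line. If $h=0$, there is no side surplus.

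(c) For each $k\le n$ there is a *release*: at a time when no side surplus is present, $X_k$ places a packet of $\ell$ units on each of $F_{d^2},F_{2d^2},\dots,F_{hd^2}$. These packets follow their path to $S_k$ and fill its unit arcs in list order. The units then follow the path to $Q_{2n}$.

**Proof:** All costs are odd, so reduced costs are odd while prices are even. The residual arcs leaving a stuck node then have reduced cost at least 1. If the node has just received the main surplus, the arc back to the sender has reduced cost exactly 1, so the price rises by exactly 2. The same holds for the first rise of $Z$, because of the arc to $E_1$. Every rise below is of one of these kinds, so prices stay even.

*The nodes $E_i$.* We claim that when epoch $e<K$ begins, the arcs $(E_i,E_{i-1})$ are saturated and $p_{E_i}=2\max\{e-i,0\}$ for all $i\ge0$. This holds for $e=1$. Given the claim, the main surplus runs from $Z$ to $E_e$. Then $E_e,E_{e-1},\dots,E_1$ in turn get stuck, rise, and pass it back. This restores the flows and gives $E_1,\dots,E_K$ the prices claimed for epoch $e+1$. The arc from $Z$ to $E_1$ is inadmissible for the rest of the epoch. We omit this excursion from now on.

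*Low and high nodes.* In epoch $e$, call a core node $v$ *low* if $p_v=2(e-r(v))$, and *high* if its price is greater than this by 2. We count $Z$ as low. For residual arcs between such nodes, the costs give the following rules.

- A level arc $(u,v)$ is admissible forward exactly when $u$ and $v$ are both low or both high. It is admissible backward exactly when $v$ is high and $u$ is low.
- The gate arc is admissible forward exactly when $G$ is high and $F_1$ is low. It is admissible backward exactly when both are low or both are high.

The sinks will keep price zero. Thus the sink arc from a low node to $Y_{e'}$ has reduced cost $2(e'-e)-1$.

*Epochs $e<D$.* Inductively, at the start of the epoch the core nodes of rank at most $e$ are low. The others have price 0, which is at least the high value. Only the negative arcs carry flow.

Node $Z$ sends the main surplus to the nodes of rank $e,e-1,\dots,1$ in turn. Each is stuck, since no node of higher rank is low and no sink arc is admissible. It rises and returns the main surplus to $Z$. Finally $Z$ is stuck and rises.

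There is one exception, because $U_1$ prefers $W$ to $Z$. After $U_1$ rises, the arc $(U_1,W)$ has reduced cost $2(D-1-e)-1$, so it is admissible only for $e=D-1$. In that epoch $U_1$ pushes $B$ units to $W$, which cancels the deficit there. It returns the other $m$ units to $Z$.

*A working epoch $e$.* We show by induction that the epoch starts in the following state.

- All core nodes are low, and only $Z$ is active.
- The main surplus is $m-3\mu(e-D)$, which exceeds $3\mu$.
- The packet arcs and unit arcs are empty, as are the arcs $(Z,v)$ for $v\ne U_1,W$.
- The sink arcs to $Y_{e'}$ are full for $e'<e$ and empty for $e'\ge e$.

In particular, no core node except $U_1$ and $W$ has a residual arc to $Z$.

First $Z$ sends the main surplus to $W$, which is stuck and becomes high. As long as $U_1$ is low, $W$ passes the main surplus backward to $U_1$. The flow on $(U_1,W)$ suffices for this, since it started at $nDm$ and each of at most $nD$ laps removes at most $m$. The main surplus then runs along the low part of the delay line. If it reaches $U_L$, it goes on to the first low core node in the displayed list of $U_L$, when there is one. The laps are as follows.

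1. Node $G$ is stuck, rises, and sends the main surplus to $F_1$. It passes through $F_1,\dots,F_n$ and fills all packet arcs. It then goes to $J$, which is stuck, rises, and sends it to $W$. The $\mu$ units left at the nodes $X_k$ go to $T$, and exactly fill the arc $(T,Y_e)$.

2. Node $T$ is now stuck. It rises and sends the main surplus to $W$.

3. For $k=1,\dots,n$, node $X_k$ is stuck because $T$ is high. It rises, empties its packet arcs backward, and sends the rest to $W$. This is the release.

   The packets cannot enter $J$ or $X_1,\dots,X_k$, which are high. The packet arcs into $X_{k+1},\dots,X_n$ are full, and so are the unit arcs of $S_1,\dots,S_{k-1}$. The packets therefore reach $S_k$, and exactly fill its $h\ell$ unit arcs. The units continue to $Q_{2n}$. Over the $n$ releases they exactly fill $(Q_{2n},Y_e)$.

4. For $j=2n,\dots,1$, node $Q_j$ is stuck. It rises, empties backward any unit arcs that enter it, and sends the rest to $W$. Every unit arc is now full or leads to a high node. The returned units therefore follow the path to $S_n$. Altogether they exactly fill $(S_n,Y_e)$.

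5. Each of $S_n,\dots,S_1,F_n,\dots,F_1$ in turn is stuck, rises, and sends the main surplus to $W$.

6. For $i=L,\dots,1$, the main surplus runs from $U_1$ to $U_i$, which is stuck, rises, and sends it to $W$.

Orderliness ensures that the side surplus of each lap has entered a sink before the main surplus next leaves $U_L$. Thus the prices and flows are as asserted at each step.

After the last lap $U_1$ is high, so $W$ returns the main surplus to $Z$ along the arc by which it arrived at the start of the epoch. All core nodes are high, and $Z$ rises. The main surplus has lost $3\mu$ units, which have exactly cancelled the deficit of $Y_e$. This gives the required state for epoch $e+1$, and (a)–(c) can be read from the list of laps. **Q.E.D.**

## 6. Proof of Proposition 2

Let $n=\lfloor N/C_0\rfloor$ and $\alpha=\min\{\lfloor A/N\rfloor,\lfloor n/2\rfloor\}$, so that $\alpha=\Theta(A/N)$. If the constant $C_0$ is large enough and $h\ell\le\alpha$, the padded network has at most $N$ nodes and at most $A$ arcs.

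### Part (a)

Take $h=0$, $d=2$ and $\ell=1$. There is no side surplus, so exactly one node is active at a time and every execution is orderly. By Lemma 3(a), the working epochs contain at least $nL(L+1)/2=\Omega(N^3)$ iterations.

### Part (b)

Take $h=1$, $d=2$ and $\ell=\alpha$. Number the nodes so that the cyclic order visits the core nodes by decreasing rank. Then the cyclic order and all orders by rounds share two properties:

- A node that is active at the start of a round is iterated in that round.
- Flow pushed from a core node to an inactive core node of higher rank stays there until the next round.

We first check that the execution is orderly. While the main surplus is on the delay line, every round increases the least rank of a node holding side surplus, by Lemma 3(b). So the side surplus disappears within $5n+1$ rounds. The nodes $U_1,\dots,U_L$ are iterated in $20n$ different rounds, so it has disappeared before $U_L$ is iterated.

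After each release, a single iteration at $S_k$ places one unit on each of $Q_1,Q_3,\dots,Q_{2\ell-1}$. By the two properties, every unit advances exactly one node in each of the next $n$ rounds, and no two units meet. This accounts for $n\ell$ iterations. There are $n^2$ releases, so the total is at least $n^3\alpha=\Omega(N^2A)$.

Now consider a round that starts with several active nodes. By the list of laps, every push in it goes to a node of higher rank, to a sink, or from $W$ to the inactive node $U_1$. The only price that can rise is that of $J$, which has no active neighbor at that time. Iterating these nodes simultaneously therefore has the same effect as iterating them by decreasing rank. Hence the synchronous execution coincides with an order by rounds, and the same bound holds.

### Part (c)

We use the description by Poisson clocks.

**Lemma 4:** Suppose that (4) holds, $h\ge1$, $d\ge n^{1/3}$, and $n$ is sufficiently large. Then the expected number of iterations in random order is at least $n^2h\ell d^2/64$.

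**Proof:** Consider a moment when the main surplus reaches $W$ and side surplus is present. Each ring at the node of least rank holding side surplus increases that least rank. So the time until the side surplus disappears is dominated by a sum of $5n+1$ independent exponential variables of mean 1. The time until $U_L$ is iterated is a sum of $20n+1$ such variables. Except with probability $e^{-\Omega(n)}$, the first time is less than $10n$ and the second is greater. There are $O(n^2)$ laps, so the execution is orderly with probability at least $1/2$.

Now condition on an orderly history up to a release by $X_k$, and measure time from the release. Until $U_L$ is next iterated, each packet or unit moves whenever the clock of its current node rings, along the route in Lemma 3(c). For the analysis, let this motion continue for all time, and extend the path $Q_1Q_2\cdots$ indefinitely with new clocks.

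Number the packets $1,\dots,h$ from the front, and let $t_i$ be the time at which packet $i$ leaves $S_k$. Packets cannot overtake each other, so $t_1\le\dots\le t_h$. At time $t_i$, the units of packet $i$ are placed on the nodes $Q_{i+jd}$, $0\le j<\ell$. Each $t_i$ is a sum of $\nu_i\le2n$ independent exponential variables of mean 1, and $\nu_{i+1}-\nu_i=d^2$.

Put $\theta=d^2/8$, and call $(t_i,t_i+\theta]$ the *window* of packet $i$. A unit of packet $i$ is *good* if the following three conditions hold.

1. We have $|t_i-\nu_i|<d^2/4$, and likewise for $i+1$ if $i<h$. Also, $U_L$ is not iterated before time $3n$.
2. During the window the unit makes between $\theta/2$ and $2\theta$ moves.
3. During the window it does not meet the unit of packet $i$ immediately ahead of it, if there is one.

By Chebyshev's inequality, condition 1 fails with probability at most $64n/d^4+e^{-\Omega(n)}=o(1)$. The number of moves in the window is Poisson with mean $\theta$, so condition 2 fails with probability $O(1/\theta)=o(1)$.

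The distance between the two units in condition 3 starts at $d$. Until they meet, it increases by 1 at rate 1 and decreases by 1 at rate 1. It is thus a martingale whose variance after time $\theta$ is at most $2\theta$. By Kolmogorov's maximal inequality, condition 3 fails with probability at most $2\theta/d^2=1/4$. So each unit is good with probability at least $1/2$.

Since $d^2\le n$, the window of a good unit ends before time $3n$, and the unit does not reach $Q_{2n}$ within it. Its moves in the window are therefore actual iterations of the algorithm.

No iteration is counted twice in this way. Good units of the same packet occupy different nodes throughout their window, by condition 3 and because units cannot overtake. Good units of different packets have disjoint windows, since condition 1 gives $t_{i+1}-t_i>d^2/2>\theta$.

The release thus accounts for at least $(h\ell/2)(\theta/2)=h\ell d^2/32$ iterations in conditional expectation. Each of the $n^2$ releases is reached by an orderly history with probability at least $1/2$, and the lemma follows. **Q.E.D.**

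It remains to choose the parameters.

If $\alpha\le8\sqrt n$, take $h=1$, $d=\lfloor\sqrt n\rfloor$ and $\ell=\min\{\alpha,d\}$. Then (4) holds, and Lemma 4 gives $\Omega(n^3\alpha)=\Omega(N^2A)$ iterations.

If $\alpha>8\sqrt n$, take

$$d=\big\lceil (n^2/\alpha)^{1/3}\big\rceil,\qquad h=\lfloor n/d^2\rfloor,\qquad \ell=\lfloor n/d\rfloor .$$

Then $n^{1/3}\le d\le\sqrt n$, so $1\le h\le d$ and (4) holds. Moreover $n^2/(4d^3)\le h\ell\le n^2/d^3\le\alpha$. Lemma 4 gives

$$\Omega(n^4/d)=\Omega(n^{10/3}\alpha^{1/3})=\Omega(N^3A^{1/3})$$

iterations. This proves (c), and completes the proof of Proposition 2. **Q.E.D.**
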